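# Optimal Positioning of Service Units on a Tree with Continuous Demand Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the location of $p$ service units on a tree when demand is spread along the edges, each call is answered by the nearest unit, and the expected distance is minimized. With demand at the nodes and static units, this is the classical, polynomially solvable $p$-median problem on a tree. We prove that with uniform demand, and $p$ part of the input, it is NP-hard on trees of maximum degree three. It is also NP-hard when all edges have length one and the density takes only the values 3 and 4. Both results hold for static units and for units which independently patrol paths of any fixed minimum length.

For static units, uniform demand and integer lengths, we prove that on every network some optimal solution has all its coordinates rational with denominator at most $2p$. This bound is sharp, and it gives a pseudo-polynomial algorithm on trees.

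**Keywords:** location on networks, continuous demand, $p$-median, patrolling, computational complexity

## 1. Introduction

The $p$-median problem asks for $p$ points of a network minimizing the average distance from the demand to the closest of them. When demand sits at the nodes, some optimal solution consists of nodes [9], and on a tree it can be found in polynomial time [13,17].

Calls on a road or a pipeline, however, arise along the edges. Continuous demand is also created by mobility. Carrizosa, Muñoz-Márquez and Puerto [3] showed that a unit patrolling a segment of a line is equivalent to a static unit facing a smoothed demand. A discrete demand then becomes a mixture of uniform distributions, for which they locate one unit in expected linear time. This raises the question of whether piecewise uniform demand remains as easy as discrete demand when there are several units and the road branches.

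Median problems with demand on the edges have been studied since the 1980s. One unit on a network is treated in [1,5], two units on a tree in [2,4], and several units on a chain in [4]. Rules for discarding edges are given in [15]. Hardness is known for capacitated facilities on a chain [16], for several models in which the facilities are themselves paths or subtrees [10], and for planar regions [7]. On the other hand, the $p$-center problem on a tree remains polynomial when every point is a demand point [14]. We have found no earlier work which settles the complexity of the uncapacitated $p$-median problem on a tree with continuous demand.

We show that this problem is NP-hard, even for uniform demand. With two values of the density it is NP-hard in the strong sense, and both results extend to patrolling units. For static units and uniform demand we also prove a substitute for node optimality, valid on every network with integer lengths. Consequently, for static units on trees with edges of length one, a constant density gives a polynomial problem, while the densities 3 and 4 give an NP-hard one.

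Section 2 states the model and proves the hardness results. Section 3 contains the localization theorem and the algorithms for static units. Some conclusions are drawn in section 4.

## 2. Computing optimal positions: The hard cases

Consider a connected network with shortest-path distance $d$. The demand is a measure $\mu$, with a constant density $\rho_e\ge 0$ on each edge $e$ and a weight $w_v\ge0$ at each node $v$. It is *uniform* if all densities are equal and there are no node weights. For a finite set $X$ of points of the network, let

$$f(X)=\int \min_{x\in X}d(a,x)\,\mathrm d\mu(a).$$

Dividing by the total demand gives the expected distance to a call.

Fix $l\ge0$. Each of $p$ units receives a patrolling area $I_i$, which is a path of length at least $2l$ whose ends need not be nodes. The positions $U_i$ of the units are independent, and $U_i$ is uniform on $I_i$. The problem is

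$$\min_{I_1,\dots,I_p}\ \bar d(I_1,\dots,I_p)=\mathrm E\,f(\{U_1,\dots,U_p\}).\tag{$\mathrm P_l$}$$

For $p=1$ on a line, this is the model of [3]. For $l=0$ nothing is gained by moving, so $(\mathrm P_0)$ is the problem of minimizing $f(X)$ subject to $|X|\le p$. Throughout, the data are rational, and $p$ is part of the input and written in unary.

We reduce from the NP-complete problem Partition [8]: given positive integers $a_1,\dots,a_m$, decide whether $\sum_i\pm a_i=0$ for some choice of signs. As in the ruler-folding reduction of [12], the signs will be chosen along a chain of rigid pieces. Here the rigidity has to come from the demand.

Let $k$ be the least integer with $3^k>\sum_i a_i$, and put $c_i=a_i/3^k$, so that $\sum_i c_i<1$. Let $\gamma_{ij}$ be the fractional part of $3^jc_i$. Then $\gamma_{i0}=c_i$, $\gamma_{ik}=0$, and

$$g_{ij}=3\gamma_{ij}-\gamma_{i,j+1}\in\{0,1,2\},\qquad 0\le j<k,$$

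are the ternary digits of $c_i$.

We build two trees from two kinds of pieces. A *station* is a copy of the segment $[-4,4]$, and we use the same letter for a station and for a coordinate on it. A *link* is a path of length 20 and density 3 joining two stations.

The tree $T_1$ has the *main* stations $t_0,s_1,t_1,\dots,s_m,t_m,s_{m+1}$, joined as follows.

- For $0\le i\le m$, an *outer link* joins the point $0$ of $t_i$ to the point $0$ of $s_{i+1}$.
- For $1\le i\le m$, an *inner link* joins the point $-4$ of $s_i$ to the point $-4$ of $t_i$. Its midpoint is a node of weight 72.

The tree $T_2$ has in addition a *tail* for each of the stations $s_i$ and $t_i$, $1\le i\le m$. Calling that station $y_0$, its tail consists of new stations $y_1,\dots,y_k$, with a link from the point $4$ of $y_{j-1}$ to the point $-4$ of $y_j$.

In both trees, $p$ is the number of stations. Table 1 gives the density of each station and a weight placed at its point $4$.

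**Table 1.** Demand on the stations.

| Station | Density in $T_1$ | Weight in $T_1$ | Density in $T_2$ | Weight in $T_2$ |
|---|---|---|---|---|
| $t_0,\ s_{m+1}$ | 3 | $42$ | 3 | $42$ |
| $s_i,\ t_i$, $1\le i\le m$ | 3 | $66+\frac32c_i$ | 4 | $36+\frac12g_{i0}$ |
| $y_j$, $1\le j<k$, in the tail of $s_i$ or $t_i$ | – | – | 4 | $\frac12g_{ij}$ |
| $y_k$ | – | – | 3 | $30$ |

Let $\Lambda$ be the total demand described so far. Finally, add a further weight $W=\lceil4\Lambda\rceil$ at both ends of every station. The total demand is then $D=\Lambda+2pW=O(p^2)$. All node weights will be removed in the proof of theorem 1.

A vector $z\in[-4,4]^p$ describes a placement of one unit on each station. Put $\phi(x)=\frac32(x-2)^2+36(|x|-x)$ and

$$
\begin{aligned}
\Psi(z)={}&\phi(t_0)+\phi(s_{m+1})+\frac34\sum_{i=0}^m\bigl(|t_i|+|s_{i+1}|-4\bigr)^2\\
&+\sum_{i=1}^m\Bigl[\frac34(s_i+t_i-c_i)^2+36\bigl(|s_i|+|t_i|-|s_i-t_i|\bigr)\Bigr]\\
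&+\frac14\sum_{\text{tails}}\ \sum_{j=1}^k(y_{j-1}-3y_j+\gamma_{ij})^2 .
\end{aligned}\tag{1}
$$

In the last sum, which is absent for $T_1$, $i$ is the index of the main station carrying the tail. Every term of (1) is nonnegative.

**Lemma 1.** *In each of $T_1$ and $T_2$ there is a rational constant $K$, computable in polynomial time, such that $f(z)=K+\Psi(z)$ for all $z\in[-4,4]^p$.*

*Proof.* We write $\doteq$ for equality up to a constant independent of $z$.

Stations have length 8 and are at least 20 apart, so each is served by its own unit. For a unit at $x$ on a station of density $\rho$, the density costs $\rho(x^2+16)$. The two weights $W$ cost $8W$, and the weight $w$ of table 1 costs $w(4-x)$.

Suppose the ends of a link are at distances $u$ and $v$ from the units of their stations. Since $|u-v|\le8$, the density on the link costs

$$3\int_0^{20}\min\{u+y,\ v+20-y\}\,\mathrm dy=300+30(u+v)-\tfrac34(u-v)^2 .$$

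For an outer link, $u=|t|$ and $v=|s|$, so the cost is

$$\doteq\tfrac34(|t|+|s|-4)^2+36(|t|+|s|)-\tfrac32t^2-\tfrac32s^2 .\tag{2}$$

For an inner link, $u=s+4$ and $v=t+4$. The midpoint adds $72(10+\min\{u,v\})$, and the total is

$$\doteq\tfrac34(s+t)^2+66(s+t)-36|s-t|-\tfrac32s^2-\tfrac32t^2 .\tag{3}$$

For a link of a tail, $u=4-y_{j-1}$ and $v=4+y_j$, so the cost is

$$\doteq\tfrac14(y_{j-1}-3y_j)^2+30(y_j-y_{j-1})-y_{j-1}^2-3y_j^2 .\tag{4}$$

Now add all these costs. At $t_0$ and $s_{m+1}$, the terms other than the square in (2) give

$$3x^2-42x+36|x|-\tfrac32x^2\doteq\phi(x).$$

At every other station, $\rho x^2$ cancels the negative multiples of $x^2$ displayed in (2)–(4). It remains to compare the linear terms at these stations.

In $T_1$, the coefficient of $s_i$ and of $t_i$ is $66-(66+\frac32c_i)=-\frac32c_i$, as in (1).

In $T_2$, the coefficient of $y_0$ is $66-30-(36+\frac12g_{i0})$, and that of $y_j$, $1\le j<k$, is $30-30-\frac12g_{ij}$. Thus for $0\le j<k$ it equals $-\frac32\gamma_{ij}+\frac12\gamma_{i,j+1}$. The coefficient of $y_k$ is $30-30=-\frac32\gamma_{ik}$. These again agree with (1).

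Finally, $K=f(0)-\Psi(0)$. ∎

The next lemma describes the points at which $\Psi$ is zero or small. Let $\eta=1/(8m+8)$.

**Lemma 2.**

1. *$\Psi$ has a zero in $[-4,4]^p$ if and only if the Partition instance has a solution.*
2. *If $\Psi(z)\le\eta^2$, then all coordinates of $z$ have modulus at most $7/2$, and the main coordinates have modulus at least $1/2$. On the cube $\|z'-z\|_\infty<1/2$, $\Psi$ is a quadratic polynomial. In it, the coefficients of the squared variables are positive and independent of $z$, and their sum $\Gamma$ is at most $3p$.*

*Proof.* At a zero of $\Psi$ one has $s_it_i\le0$ and $s_i+t_i=c_i$, hence $|t_i|-|s_i|=\pm c_i$. Put $e_i=|t_i|-2$. Since $|s_{i+1}|=2-e_i$ and $t_0=s_{m+1}=2$, we obtain

$$e_0=e_m=0,\qquad e_i=-e_{i-1}\pm c_i\quad(1\le i\le m).$$

Hence a signed sum of the $c_i$ vanishes.

Conversely, let $\sum_i\varepsilon_ic_i=0$ with $\varepsilon_i=\pm1$, and put $e_i=(-1)^i\sum_{j\le i}\varepsilon_jc_j$. Take $t_0=s_{m+1}=2$ and, for $1\le i\le m$, $|t_i|=2+e_i$ and $|s_i|=2-e_{i-1}$. These two moduli lie in $(1,3)$ and differ by $c_i$. Give the positive sign to the larger and the negative sign to the smaller. In the tails, set $y_j=(y_{j-1}+\gamma_{ij})/3$. This point lies in $[-3,3]^p$, and every term of (1) vanishes there.

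For the second assertion, every expression which is squared in (1) has modulus at most $2\eta$. Follow the quantity $\bigl||x|-2\bigr|$ along the main stations. It is at most $2\eta$ at $t_0$, and it increases by at most $2\eta$ across an outer link. Since $\bigl||s_i|-|t_i|\bigr|\le|s_i+t_i|$, it increases by at most $c_i+2\eta$ across an inner link. It therefore never exceeds $1+(4m+4)\eta=3/2$. In a tail, induction gives $|y_j|\le(7/2+1+2\eta)/3<7/2$.

If $s_i$ and $t_i$ had the same sign, we would have $|s_i|+|t_i|-|s_i-t_i|\ge1$, contradicting $\Psi(z)\le\eta^2$. Also, $t_0$ and $s_{m+1}$ are within $2\eta$ of 2. The signs of the main coordinates do not change on the cube, so all terms with the factor 36 vanish there. The remaining terms are squares of affine functions. The coefficient of each squared variable does not depend on the signs, and it lies in $(0,5/2]$. ∎

We now show that other placements of the units are of no use. The *projection* of a point on a station is the closest point of that station.

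**Lemma 3.** *Let $|X|\le p$ and $f(X)<K+1$. Then the points of $X$ can be matched one-to-one with the $p$ stations so that the vector $z$ of their projections satisfies $f(X)\ge K+\Psi(z)$.*

*Proof.* Define the *zone* of a station as the set of points at distance less than 10 from it. The zones are disjoint. Let $h_i$ be the sum of the distances from the two ends of station $i$ to $X$, so that the weights $W$ cost $W\sum_i h_i$.

If zone $i$ contains no unit, then $h_i\ge20$. If it contains exactly one, at distance $\delta_i<10$ from the station, then

$$h_i\ge\min\{8+2\delta_i,\ 10+\delta_i,\ 20\}\ge8+\delta_i ,$$

according to whether this unit serves two, one or none of the ends.

There are at least as many empty zones as zones with several units. Hence, if some zone is empty, $\sum_i h_i\ge8p+4$ and $f(X)\ge8pW+16\Lambda$. But every point of the tree is within distance 14 of the center of a station, so

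$$K\le f(0)\le8pW+14\Lambda .$$

This contradicts $f(X)<K+1$.

Thus each zone contains exactly one unit. Moving the units to their projections lowers the cost of the weights $W$ by at least $W\sum_i\delta_i$. It raises the remaining cost by at most $\Lambda\sum_i\delta_i$. Hence $f(X)\ge f(z)$, and lemma 1 applies. ∎

**Theorem 1.** *For every fixed rational $l\ge0$, problem $(\mathrm P_l)$ is NP-hard on trees of maximum degree three without node weights, in each of the following cases:*

*(a) the edge lengths are integers written in binary, and the demand is uniform;*

*(b) every edge has length 1 and density 3 or 4.*

*Proof.* Let $T=T_1$ in case (a) and $T=T_2$ in case (b).

We first remove the node weights. Let $r$ be the least positive integer with $rD^2/(2^r-1)\le\eta^2/2$. Then $2^r$ is bounded by a polynomial in $p$. At each node of total weight $w>0$, delete the weight and attach a *bush*. This is one edge followed by complete binary branching, with $r$ levels of edges in all. Each of its $2^r-1$ edges has density 3 and length $w/(3(2^r-1))$. The bush carries demand $w$ and has height at most $rD/(2^r-1)$.

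Call the new tree $T'$ and its cost function $f'$. It has maximum degree three. Its density is 3 everywhere in case (a), and 3 or 4 in case (b). For $X\subset T$ we have $f'(X)=f(X)+K'$, where $K'$ is the cost of serving each bush from its root. For arbitrary $X\subset T'$, let $X^\circ$ be obtained by moving the units which lie in bushes to the roots. Then

$$f'(X)\ge f(X^\circ)+K'-\eta^2/2.\tag{5}$$

Next we fix the scale. Let $\sigma$ be the least positive multiple of $6\cdot3^k(2^r-1)$ in case (a), or of $6(2^r-1)$ in case (b), such that

$$\lambda:=l/\sigma\le\eta/(2p).$$

Multiplying all lengths by $\sigma$ makes them integers and multiplies all costs by $\sigma^2$. In case (a) the resulting numbers have polynomially many digits. In case (b) they are polynomially bounded, and we subdivide the edges into edges of length one. Both instances are built in polynomial time, and $(\mathrm P_l)$ on them is equivalent to $(\mathrm P_\lambda)$ on $T'$.

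It suffices to prove that the Partition instance has a solution if and only if $(\mathrm P_\lambda)$ on $T'$ has a solution of cost at most

$$B=K+K'+\Gamma\lambda^2/3 .$$

Note that $\Gamma\lambda^2/3\le\eta^2/2$ and $4\lambda<1/2$.

Suppose the Partition instance has a solution. Take a zero $z$ of $\Psi$, and let each unit patrol the segment of length $2\lambda$ centered at its coordinate. The positions are independent with variance $\lambda^2/3$, and they stay in the cube of lemma 2. The expected value of $\Psi$ is therefore $\Psi(z)+\Gamma\lambda^2/3$, and the cost is $B$.

Conversely, suppose that $\bar d(I_1,\dots,I_p)\le B$. If $\lambda>0$, cut each $I_i$ into paths with lengths in $[2\lambda,4\lambda]$. The cost is an average over the choices of one piece for each unit, so we may assume that the $I_i$ themselves have such lengths. If $\lambda=0$, we may likewise assume that they are points.

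Some realization $X$ of the positions has $f'(X)\le B$. By (5), $f(X^\circ)\le K+\eta^2$. By lemma 3, the projections $z$ of $X^\circ$ satisfy $\Psi(z)\le\eta^2$.

By lemma 2, each coordinate of $z$ is at distance at least $1/2$ from the ends of its station and from every point where a link is attached. A point outside a station projects to such an attachment point, so $X^\circ=z$. No point of $z$ is the root of a bush, so $X=z$ as well.

Each $I_i$ contains the corresponding point of $z$ and has length less than $1/2$. Hence $I_1\times\dots\times I_p$ is a box inside the cube of lemma 2. Let $\bar z$ be its center. Since each variance is at least $\lambda^2/3$,

$$B\ge\bar d(I_1,\dots,I_p)\ge K+K'+\Psi(\bar z)+\Gamma\lambda^2/3 .$$

Thus $\Psi(\bar z)=0$, and the Partition instance has a solution. ∎

**Example 1.** For $a_1=a_2=1$ one has $c_1=c_2=1/3$. The static problem on $T_1$ has exactly two optimal solutions $(t_0,s_1,t_1,s_2,t_2,s_3)$, one for each vanishing signed sum:

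$$\bigl(2,\,2,\,-\tfrac53,\,\tfrac73,\,-2,\,2\bigr),\qquad\bigl(2,\,-2,\,\tfrac73,\,-\tfrac53,\,2,\,2\bigr).$$

## 3. Computing optimal positions: The tractable cases

In this section the units are static, that is, $l=0$. Theorem 1 uses long edges in case (a) and two densities in case (b). We show that the problem becomes polynomial when both features are absent.

The *coordinate* of a point on an edge is its distance, along the edge, from a fixed end. A unit is *free* if it is not at a node. The first step is a linear system satisfied by a suitable optimal solution.

**Lemma 4.** *Consider $(\mathrm P_0)$ on a network with integer lengths, densities and node weights. There are an optimal solution and a finite set of auxiliary points, called break points, with the following property. The vector $z^*$ of the coordinates of the free units and the break points satisfies $Mz^*=h$, where $h$ is an integer vector and $M$ is a symmetric positive definite integer matrix. Moreover:*

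1. *the diagonal entry of $M$ for a point on the edge $e$ is $2\rho_e$;*
2. *an off-diagonal entry can be nonzero only between a unit and a break point;*
3. *if all units are free, the off-diagonal part of the row of a break point on $e$ is $\rho_e(\pm\mathbf e_i\pm\mathbf e_j)$ for some units $i,j$, possibly equal, where $\mathbf e_i$ denotes the $i$th coordinate vector.*

*Proof.* Take an optimal solution with as few points as possible, and fix an edge containing each of them. The optimal coordinate vectors $x$ on these edges form a compact set. Choose $x^*$ in this set maximizing $\sum_i x_i^2$. Its points are distinct, by minimality. From now on only the free units are moved, and only slightly.

For each node $v$, fix a nearest unit and a shortest path to it. The length $\delta_v(x)$ of this path is an integer if the unit is at a node. Otherwise it is $\pm x_i$ plus an integer.

Cut the edges of positive density at the free units, and consider a resulting segment $[y_0,y_1]$ of an edge $e$. Its point $y$ can be served through the left end at distance $y-\alpha$, or through the right end at distance $\beta-y$. Here $\alpha=y_0=x_i$ if the left end is the free unit $i$, and $\alpha=y_0-\delta_v(x)$ if it is the node $v$. Similarly, $\beta=y_1$ or $\beta=y_1+\delta_v(x)$. At $x^*$, the smaller of the two distances is the true one.

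If $(\alpha+\beta)/2$ lies strictly inside the segment at $x^*$, declare it a break point and introduce a new variable $b$ for its coordinate. Otherwise, let $b$ be the end of the segment closest to $(\alpha+\beta)/2$. This end is served through the opposite end, so it is at positive distance from all units. Hence it is a node, and $b$ is an integer constant.

Serving $[y_0,b]$ from the left and $[b,y_1]$ from the right costs

$$\rho_e\Bigl[b^2-(\alpha+\beta)b+\bigl(\alpha y_0-\tfrac12y_0^2\bigr)+\bigl(\beta y_1-\tfrac12y_1^2\bigr)\Bigr].\tag{6}$$

Each of the last two parentheses equals $x_i^2/2$ if the corresponding end is the free unit $i$. If that end is a node, it is affine in $x$ with integer slopes. A free unit on an edge of positive density is an end of exactly two segments.

Adding (6) over the segments, together with $\sum_vw_v\delta_v(x)$, therefore gives a polynomial

$$Q(z)=\tfrac12z^{\mathsf T}Mz-h^{\mathsf T}z+\text{const},$$

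where $M$ and $h$ have integer entries and $M$ has properties 1–3.

Near $z^*$, $Q$ is the cost of a feasible allocation of the demand. So $Q(z)\ge f(x)$, with equality at $z^*$. Thus $z^*$ is a local minimum of $Q$, which gives $Mz^*=h$ and shows that $M$ is positive semidefinite.

Suppose $M\zeta=0$ with $\zeta\ne0$. The part $\xi$ of $\zeta$ corresponding to the units is nonzero, because the submatrix of the break points is diagonal with positive diagonal. For small $\varepsilon>0$ we have $Q(z^*\pm\varepsilon\zeta)=Q(z^*)$, so both $x^*\pm\varepsilon\xi$ are optimal. One of them has a larger sum of squares than $x^*$, a contradiction. ∎

**Remark 1.** The system in lemma 4 has polynomial size, so some optimal solution has rational coordinates of polynomial size. Since $f$ can be evaluated exactly in polynomial time, the decision problems in theorem 1 are NP-complete for $l=0$.

When all positive densities equal 1, every diagonal entry of $M$ is 2, and such matrices are classified. We use Witt's theorem [6, chapter 4]: a positive definite integral lattice generated by vectors of squared length 2 is an orthogonal sum of lattices $A_n$, $D_n$ $(n\ge4)$, $E_6$, $E_7$, $E_8$. Their Gram determinants are $n+1,4,3,2,1$, respectively. The vectors of squared length 2 in $A_n$ are the vectors $\mathbf e_i-\mathbf e_j$, $i\neq j$, of $\mathbb Z^{n+1}$.

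**Theorem 2.** *Consider $(\mathrm P_0)$ on any connected network with integer lengths, integer node weights and densities in $\{0,1\}$. There is an optimal solution in which the coordinate of each unit is a fraction with denominator at most $2p$. In particular, this holds for uniform demand and integer lengths.*

*Proof.* Take the solution of lemma 4. Units at nodes have integer coordinates. Since $M$ is positive definite, all its diagonal entries are 2.

Let $G$ be the graph whose vertices are the variables and whose edges are the nonzero off-diagonal entries of $M$. It is bipartite, with the free units on one side and the break points on the other. Positive definiteness excludes off-diagonal entries $\pm2$, so property 3 gives:

$$\text{if all units are free, every break point has degree 0 or 2 in }G.\tag{7}$$

Consider a component of $G$ with $n$ vertices, of which $q\ge1$ are units. Let $M'$ be the corresponding block of $M$. By Cramer's rule, it suffices to prove that $\det M'\le2p$.

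The matrix $M'$ is the Gram matrix of a basis of a lattice to which Witt's theorem applies. Nonzero vectors in each summand have squared length at least 2, so each basis vector lies in one summand. As the component is connected, there is only one summand.

If this summand is of type $D$ or $E$, then $n\ge4$ and $\det M'\le4$. For $p=1$, (7) would make the unit an isolated vertex. Hence $p\ge2$ and $\det M'\le2p$.

If it is $A_n$, regard each basis vector $\mathbf e_i-\mathbf e_j$ as an edge $ij$. By linear independence these edges form a forest. Two of them are adjacent in $G$ exactly when they share an end. Since $G$ has no triangles, no three share an end. Hence the component is a path, along which units and break points alternate.

If $q<p$, this gives $n\le2q+1\le2p-1$. If $q=p$, all units are free, so by (7) both ends of the path are units, and $n=2p-1$. In both cases $\det M'=n+1\le2p$. ∎

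**Remark 2.** The bound is attained for every $p$. On a single edge of length one with uniform demand, the unique optimal solution consists of the points $(2i-1)/(2p)$. For the different problem of covering a graph with unit edges by balls, restrictions to rational positions appear in [11].

To obtain algorithms we use the following result of Tamir [17]. If all the demand is at the nodes of a tree with $n$ nodes, a best set of at most $p$ nodes can be found in $O(pn^2)$ arithmetic operations. His model includes setup costs, so the choice may be restricted to any given subset of the nodes.

**Lemma 5.** *Given a tree with $n$ nodes and a finite set $C$ of its points, $f$ can be minimized over the sets $X\subset C$ with $|X|\le p$ in $O\bigl(p(n+|C|^2)^2\bigr)$ arithmetic operations.*

*Proof.* Subdivide the tree at the points of $C$ and at the midpoints of all paths between two of them. For every nonempty $X\subset C$, the distance to $X$ is affine on each edge of the subdivided tree. So $f(X)$ does not change if half of the demand of each edge is moved to each of its ends. Tamir's algorithm now applies. ∎

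**Theorem 3.** *On a tree with integer lengths of total $L$, integer node weights and densities in $\{0,1\}$, problem $(\mathrm P_0)$ can be solved exactly in time polynomial in $p$, $L$ and the input size. In particular, it is polynomial for uniform demand on trees whose edges have length one.*

*Proof.* Apply lemma 5 to the $O(p^2L)$ points whose coordinates have denominator at most $2p$. By theorem 2 they contain an optimal solution. All the numbers involved have polynomial size. ∎

**Remark 3.** By lemma 5, unless P = NP, no polynomial algorithm can list a set of rational candidate points containing an optimal solution of $(\mathrm P_0)$ in either case of theorem 1.

For arbitrary lengths and densities, an elementary discretization gives an approximation scheme.

**Theorem 4.** *On a tree with $n$ nodes, for $0<\varepsilon\le1$, a solution of $(\mathrm P_0)$ within a factor $1+\varepsilon$ of the optimum can be found in $O(p^3n^2/\varepsilon^2)$ arithmetic operations.*

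*Proof.* Divide each edge into $N=\lceil3(p+1)/\varepsilon\rceil$ equal parts, and move the demand of each part to its midpoint. Let $\tilde f$ be the new objective. The cost of an edge $e$ of length $L_e$ changes by at most $\rho_eL_e^2/(4N)$.

Any $p$ units cut $e$ into at most $p+1$ segments, and a segment of length $u$ costs at least $\rho_eu^2/4$. So $e$ costs at least $\rho_eL_e^2/(4(p+1))$. It follows that $|\tilde f(X)-f(X)|\le\frac\varepsilon3f(X)$ whenever $|X|\le p$.

By node optimality [9], Tamir's algorithm minimizes $\tilde f$. Its solution is within a factor $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$ of the optimum of $f$. ∎

**Remark 4.** Theorem 4 is consistent with the strong NP-hardness in theorem 1(b), because the objective is not integer valued. The tails produce the numbers $a_i/3^k$ from small data, and a positive minimum of $\Psi$ may be as small as $O(9^{-k})$. The same coexistence was observed by Wojtczak [18] for knapsack problems with rational data.

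## 4. Conclusions

We have shown that the polynomial solvability of the $p$-median problem on trees does not survive the passage from nodal to continuous demand, unless P = NP. This is so for static units and for every fixed minimum patrol length.

For static units on trees with integer lengths, the results match. With uniform demand the problem is NP-hard but pseudo-polynomial. With the two densities 3 and 4 it is strongly NP-hard, and with any edgewise constant density it has a fully polynomial approximation scheme. For uniform demand on any network with integer lengths, the fractions with denominator at most $2p$ play the role that the nodes play for discrete demand.

We do not know whether every pair of distinct positive densities gives strong NP-hardness, or whether theorem 3 extends to patrolling units.
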